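# On-line Learning of Rectangles by Doubling and Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Maass proved that axis-parallel rectangles in $\{1,\ldots,n\}^d$ can be learned efficiently from $O(d^2\log n)$ counterexamples, using only rectangles as hypotheses. We give a short, self-contained proof of this theorem.

Our learner keeps a safe position and a step size for each side of the rectangle. A positive counterexample advances one side and doubles its step size. A negative counterexample halves all step sizes, and the learner does not even read its coordinates. The analysis rests on one observation: for each side, the distance still to be covered plus the step size never increases.

## 1 Introduction

For $n\ge 2$ and $d\ge 1$, let $X:=\{1,\ldots,n\}^d$ and

$$BOX_n^d:=\{\emptyset\}\cup\Big\{\prod_{j=1}^d\{a_j,\ldots,b_j\}\ \Big|\ 1\le a_j\le b_j\le n\text{ for all }j\Big\}.$$

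We call these sets *boxes* or *rectangles*. Logarithms are to base 2 unless another base is shown.

We work in the model of on-line learning with equivalence queries ([A], [L]). A target $C_T\in BOX_n^d$ is hidden from the learner, who proposes in each round a hypothesis $H\in BOX_n^d$. The process ends if $H=C_T$. Otherwise an adversary returns a *positive counterexample* (PCE) $x\in C_T-H$ or a *negative counterexample* (NCE) $x\in H-C_T$. We write $LC(A)$ for the largest number of counterexamples that a deterministic learner $A$ can receive, and $LC(BOX_n^d)$ for the minimum of $LC(A)$ over all such learners.

Proposing the smallest box around the PCE's gives the bound $O(dn)$. Maass and Turán [MT] obtained a bound that is logarithmic in $n$ but exponential in $d$. Chen and Maass [CM, Theorem 3.1] then showed, with an efficient algorithm, that

$$LC(BOX_n^d)=O(d^2\log n).$$

They run $2d$ copies of a binary search that tolerates false NCE's. Each copy remembers its earlier hypotheses and NCE's, and the analysis follows which of these have been refuted. Later, Auer [Au] gave a noise-tolerant learner, and Ameur [Am] reached the same bound as [CM] with a space-bounded learner. Maass and Warmuth [MW] achieve $O(d\log n)$ efficiently, but with hypotheses that are not boxes.

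The shortest route to the bound that we know from the literature uses a general theorem of Balcázar, Castro, Guijarro and Simon ([BCGS], see also [HLM]). It says that a finite class $\mathcal C$ can be learned with $O(K\log|\mathcal C|)$ hypotheses from $\mathcal C$, provided that every sample inconsistent with $\mathcal C$ has an inconsistent subsample of size at most $K$. For boxes one can take $K=2d+1$. The proof lets all consistent concepts vote on every point, and shows that some concept agrees with all nearly unanimous votes. This does not by itself give an efficient learner, because the votes range over exponentially many boxes. Already for $n=2$, counting the boxes consistent with a sample is at least as hard as counting the vertex covers of a graph.

The proof given here needs no search subroutine, no voting, and no Helly-type property. Section 2 defines a learner by two explicit update rules. Section 3 bounds its errors directly, without auxiliary lemmas, and checks that it runs in polynomial time.

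The obstacle in this learning problem is *credit assignment*: an NCE shows that some side of the hypothesis lies too far out, but not which one. From [CM] we take the ideas of searching for each side separately, of blaming every suspect, and of counting the NCE's before the PCE's. Doubling a step size goes back at least to unbounded search [BY]. Playing doublings off against halvings is familiar from Littlestone's Winnow [L], and potentials that combine the remaining error with a step size occur in optimization (e.g. [CMS]). Our contribution is the particular update rule and its analysis. We have not seen these elsewhere, although we did not have access to the full texts of [Am] and [Au].

## 2 A Learning Algorithm for $BOX_n^d$ with Two Update Rules

We use the standard device of reflection to treat all $2d$ sides alike. Give each $x\in X$ the additional coordinates $x_{d+j}:=n+1-x_j$ for $j=1,\ldots,d$. For $h\in\mathbf R^{2d}$ put

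$$B(h):=\{x\in X\mid x_i<h_i\text{ for }i=1,\ldots,2d\}.$$

This set is a product of possibly empty intervals, so it belongs to $BOX_n^d$. Conversely, every member of $BOX_n^d$ equals $B(t)$ for some $t\in\{1,\ldots,n+1\}^{2d}$. For a nonempty box take $t_j=b_j+1$ and $t_{d+j}=n+2-a_j$. For the empty box take $t=(1,\ldots,1)$.

**Definition of the algorithm $DH$ ("double and halve"):**

For $i=1,\ldots,2d$ keep a *position* $p_i$, initially $0$, and a *step size* $s_i$, initially $1$. In each round propose $B(p+s)$.

- After a PCE $x$, pick one index $i$ with $x_i\ge p_i+s_i$ and replace $(p_i,s_i)$ by $(p_i+s_i,\ 2s_i)$.
- After an NCE, replace every $s_i$ by $s_i/2$.

The index in the first rule exists because $x\notin B(p+s)$. Positions and step sizes need not be integers.

Thus each side of the hypothesis lies one step beyond a position that is known to be safe, and this step is taken only when a PCE confirms it. A side that is wrongly blamed for an NCE keeps its position, and one doubling restores its step size.

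## 3 An Error Bound that is Quadratic in $d$ and Logarithmic in $n$

**Theorem 3.1** $LC(DH)\le(10d^2+7d)\log(n+2)$. *In particular,* $LC(BOX_n^d)=O(d^2\log n)$.

**Proof:** Write $C_T=B(t)$ with $t\in\{1,\ldots,n+1\}^{2d}$, and call $g_i:=t_i-p_i$ the *gap* of side $i$. We always have $g_i\ge1$. This holds initially, and $p_i$ moves to $p_i+s_i$ only when a PCE $x$ shows that $p_i+s_i\le x_i\le t_i-1$.

*The sum $g_i+s_i$ never increases.* Indeed, the first rule subtracts $s_i$ from the gap and adds it to the step size, and the second rule only reduces step sizes. Hence at all times

$$1\le g_i+s_i\le n+2. \tag{1}$$

Consider any moment at which $N$ NCE's and $P$ PCE's have been processed.

Each NCE $x$ satisfies $t_i\le x_i<p_i+s_i$ for some $i$. For this $i$ we have $g_i<s_i$, so halving $s_i$ removes more than a quarter of $g_i+s_i$. By (1), this happens at most $\log_{4/3}(n+2)$ times for each $i$. Therefore

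$$N\le 2d\log_{4/3}(n+2)\le 5d\log(n+2).$$

Each PCE doubles one step size, and each NCE halves all $2d$ of them. With (1) this gives

$$2^{\,P-2dN}=\prod_{i=1}^{2d}s_i\le(n+2)^{2d}.$$

Therefore $P\le 2dN+2d\log(n+2)$, and $N+P\le(10d^2+7d)\log(n+2)$. Since every incorrect hypothesis receives a counterexample, $DH$ proposes $C_T$ after at most this many errors. ∎

**Remark 3.2** The algorithm runs in time polynomial in $d$ and $\log n$. All positions and step sizes are multiples of $2^{-N}$ in $[0,n+2]$, so they have $O(d\log n)$ bits. Each round takes $O(d)$ arithmetic operations, including the roundings that give the integer endpoints of $B(p+s)$.

**Remark 3.3** Two small changes remove the fractions and improve the constant. First, begin by proposing $\emptyset$, and after its PCE $u$ start with $p_i=u_i$ and $s_i=1$. Second, after an NCE $x$ halve only those $s_i$ for which $x_i>p_i$.

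All values now remain integers. Indeed, each $s_i$ is a power of two, and it is halved only when $p_i<x_i<p_i+s_i$, which forces $s_i\ge2$. An index with $x_i\ge t_i$ still has its step size halved, since $t_i>p_i$. So the argument for NCE's applies with $2\le g_i+s_i\le n+1$ in place of (1), and gives $N\le 2d\log_{4/3}\frac{n+1}{2}\le5d\log n$.

Since $p_j+p_{d+j}\ge n+1=x_j+x_{d+j}$ for $j=1,\ldots,d$, an NCE halves at most $d$ step sizes. If $P$ counts the PCE's after $u$, then $2^{P-dN}\le\prod_i s_i\le n^{2d}$. The total number of counterexamples is therefore at most

$$(5d^2+7d)\log n+1,$$

compared with $(6d^2-2d)\log n+2d+1$ in [CM]. The whole state of this learner consists of $4d$ integers from $\{1,\ldots,n\}$.

## 4 Open Problems

For $n$ large relative to $d$, Auer [Au] proved that $LC(BOX_n^d)=\Omega(d^2\log n/\log d)$. Our argument leaves the factor $\log d$ between the two bounds untouched, and we do not know the true order of growth.

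Chen and Maass also prove a separate result on unions of two planar rectangles anchored at opposite corners of the domain, which we have not treated. In that problem a PCE need not reveal which rectangle should grow, so the positions $p_i$ need not stay safe. Is there a comparably simple update rule for it?
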